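# Polynomial Time Inference of Two-clause Context-free Transformations of Unbounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Prolog programs that consist either of at most two unit clauses, or of one arbitrary unit clause and one context-free transformation. The latter is a clause with a single body atom whose arguments are distinct variables, each occurring exactly once in the head, in the corresponding argument. For every alphabet with more than two functors, we give an algorithm that finds a minimal model of this class containing a given sample. Its running time is bounded by one polynomial for all arities. Hence the class is consistently and conservatively identifiable from positive data, with conjectures from the class and polynomial update time. This removes three assumptions from a theorem of Arimura, Ishizaka and Shinohara: a flat base clause, a unique 2-minimal multiple generalization, and a fixed arity. In contrast, testing whether a given hypothesis is minimal is coNP-hard when the arity is unbounded.

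## 1 Introduction

We study the identification of a Prolog program from an enumeration of the facts in its least Herbrand model. The programs form a class CFT². Such a program consists either of at most two unit clauses, or of one unit clause, its *base*, and one clause

$$p(t_1,\ldots,t_m)\ \text{:-}\ p(x_1,\ldots,x_m).$$

Here $x_1,\ldots,x_m$ are distinct variables, and each $x_i$ occurs exactly once in the head, inside $t_i$. Our main result is as follows.

**Theorem.** Let the alphabet $\Sigma$ have more than two functors. The least Herbrand models of CFT² are consistently and conservatively identifiable in the limit from positive data, with conjectures in CFT². The update time is bounded by a polynomial in the total size of the examples received. This polynomial depends neither on the arity $m$ nor on $\Sigma$.

The criterion is Angluin's [Ang79]: each conjecture explains all examples received, and it is kept until an example contradicts it. Polynomial update time can sometimes be obtained merely by postponing work [Pit89], even under these requirements [CK09]. Our algorithm postpones nothing. From any finite sample it computes, in polynomial time, a program whose model is minimal among the models of CFT² containing the sample.

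The closest earlier result is due to Arimura, Ishizaka and Shinohara [AIS92]. They treat pairs of unit clauses together with a subclass CFTFB$_{uniq}$ of CFT², under the same assumption on $\Sigma$ and three further ones:

1. The base of a recursive program is *flat*: its arguments are constants or variables.
2. Its model has only one 2-minimal multiple generalization (2-mmg).
3. The arity $m$ is fixed. Their algorithm takes a 2-mmg of the sample as the pair of heads, and tries up to $N^m$ bodies for a sample of size $N$.

We remove all three. In particular, our machine identifies every model of their class, although its conjectures range over the larger class. Figure 1 shows familiar programs in CFT² that violate assumption 1.

```
member(X,[X|Y]).
member(X,[Y|Z]):- member(X,Z).

select(X,[X|Y],Y).
select(X,[Y|Z],[Y|W]):- select(X,Z,W).

last([X],X).
last([Y|Z],X):- last(Z,X).
```

Figure 1: Programs in CFT² whose bases are not flat

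Shinohara [Shi90] proved that linear Prolog programs with a bounded number of clauses are identifiable from positive data, without a polynomial time bound. Minimal unions of a bounded number of tree patterns are computed in [ASO91, ASO93], but these hypotheses have no recursion. Ishizaka, Arimura and Shinohara [IAS92] studied primitive Prologs, a different class of two-clause programs. They gave one polynomial update time algorithm that is conservative but needs the base as a hint, and another that needs no hint but is not conservative. Cohen [Coh95] learns certain function-free two-clause recursive programs from equivalence queries and a base case oracle. We use no hints, queries or negative examples.

For unbounded arity, adding a body to a given 2-mmg so as to cover the sample is NP-hard (Proposition 14). We therefore do not fix the heads first. We build the program one or two arguments at a time. For example, from

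$$last([a],a),\quad last([b],b),\quad last([a,b],b),\quad last([b,c,a],a),$$

the first argument alone yields the clauses $last([X])$ and $last([Y|Z])$ :- $last(Z)$. Adding the second argument yields the program in Figure 1. The main point of the proof is that a choice made on the earlier arguments never has to be revised.

Section 3 describes the models of CFT². Section 4 shows how to choose a base when arguments are added, and Section 5 completes the algorithm.

## 2 Preliminaries

### 2.1 Tree pattern languages and least generalizations

Throughout, $\Sigma$ is a set of functors that contains a constant $a$ and satisfies $\sharp\Sigma>2$. There is one predicate symbol $p$, of arity $m\ge1$. We write $A\le A'$ if the atom $A$ is an instance of $A'$, $A\equiv A'$ if the two are variants, and $A<A'$ if $A$ is a proper instance. The set of ground instances of $A$ is $L(A)$.

A *path* is a word of letters $(f,j)$. Such a letter means "pass from a node labelled $f$ to its $j$-th child", so a path records the functors that it passes. A *position* of $A$ is a word $i\gamma$, where $\gamma$ is a path that can be followed from the root of the $i$-th argument. A position is *below* $\alpha$ if it has $\alpha$ as a prefix, possibly with equality. We write $A/\alpha$ for the subterm at $\alpha$, $pos(A)$ for the set of positions, and $pos_s(A)$ for the set of positions holding the functor $s$. The *size* of $A$ is

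$$|A|=\sharp pos(A)=m+\sum_s arity(s)\cdot\sharp pos_s(A).$$

Its *rank* is the triple

$$rank(A)=(\,|A|,\ \text{number of functor occurrences},\ -\text{number of distinct variables}\,).$$

Ranks are ordered lexicographically. Thus $A<A'$ implies $rank(A)>rank(A')$.

A *label feature* of $A$ is a true statement "$\alpha\in pos_s(A)$". An *equality feature* is a true statement "$\alpha,\beta\in pos(A)$ and $A/\alpha=A/\beta$". The *basic features* of $A$ are its label features and those equality features in which $A/\alpha$ is a variable. Each feature involves one or two arguments. We use the following standard facts [Plo70, Rey70].

- $A\le A'$ iff $A$ has every basic feature of $A'$. In that case $A$ has all features of $A'$.
- A finite nonempty set $S$ of atoms has a least generalization $lca(S)$, computable in polynomial time. If $S$ is ground, the positions and features of $lca(S)$ are exactly those common to all members of $S$.
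- If $A<A'$, then $A\le A'\theta<A'$ for an *elementary* substitution $\theta$. Such a substitution identifies two variables, or has the form $\{X:=s(\vec Y)\}$ with new distinct variables $\vec Y$.

A *colouring* $\chi$ maps variables to functors. A ground substitution $\theta$ induces the colouring that maps $X$ to the root of $X\theta$. Every colouring is induced by terms of the form $s(a,\ldots,a)$.

**Lemma 1** Let $K\not\le A$. There is a condition on colourings such that $K\theta\notin L(A)$ whenever the colouring induced by $\theta$ satisfies it. The condition is empty, or is $\chi(X)\ne\chi(Y)$ for distinct variables of $K$, or is $\chi(X)\neq s$. In the last case, $pos_s(K)\ne pos_s(A)$.

*Proof.* Suppose that $K$ lacks a label feature of $A$. Take one, say $s$ at $\alpha$, with $\alpha$ shortest. Then $\alpha\in pos(K)$. If $K$ has a functor there, take the empty condition. If it has a variable $X$, take $\chi(X)\ne s$.

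Otherwise $A$ has the same variable at two positions $\alpha,\beta$ with $K/\alpha\ne K/\beta$. Choose $u$ such that $K$ has different symbols at $\alpha u$ and $\beta u$. For two functors take the empty condition, and for two variables take $\chi(X)\ne\chi(Y)$. For a variable $X$ and a functor $s$ take $\chi(X)\neq s$. The last assertion holds here because $A$ has no functor below $\alpha$ or $\beta$. □

For unions of two languages, the next lemma is the *compactness* property of [ASO91]. We also need to know how it can fail for three.

**Lemma 2** Let $L(K)\subseteq L(A_0)\cup\cdots\cup L(A_r)$ with $r\le2$. Then $K\le A_j$ for some $j$, except possibly in the following case. We have $r=2$ and $\Sigma=\{s_0,s_1,s_2\}$, and $K$ has a variable $X$ such that the atoms $K_j=K\{X:=s_j(\vec Y)\}$ satisfy

$$K_j\le A_j,\qquad L(K_j)\cap L(A_l)=\emptyset\ \ (l\ne j),\qquad pos_{s_j}(K)\ne pos_{s_j}(A_j).$$

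*Proof.* Suppose that $K\not\le A_j$ for all $j$. Then no colouring satisfies all the conditions given by Lemma 1. Try to colour the variables greedily, starting with a variable $X$ that occurs in three conditions, if there is one.

Each condition excludes at most one colour for a variable. So a variable occurring in at most two conditions can be coloured. If $Y\ne X$ also occurs in three conditions, all three read $\chi(X)\ne\chi(Y)$, and they are satisfiable. Hence the attempt fails at $X$. This means that the conditions are $\chi(X)\ne s_j$ for $j=0,1,2$, and that $\Sigma=\{s_0,s_1,s_2\}$.

This proves the lemma for $r\le 1$. For $r=2$, Lemma 1 gives the second and third assertions. Thus $L(K_j)\subseteq L(A_j)$, and $K_j\le A_j$ by the case $r=0$. □

A *sample* $S$ is a finite nonempty set of ground atoms. A *union* is a set of one or two atoms, and its language is the union of their languages. An atom, union or program *covers* $S$ if its language contains $S$. It *fits in* a set $E$ if it covers the sample and its language is contained in $E$. A *2-mmg* of $S$ is a union whose language is minimal among those of the unions covering $S$.

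A polynomial time 2-mmg algorithm is due to [ASO91]. We prove the form that we need.

**Lemma 3** A 2-mmg of $S$ that fits in $L(lca(S))$ is computable in polynomial time. If we are given a union $\{A_0,A_1\}$ covering $S$, neither member of which covers $S$, the 2-mmg can also be made to fit in $L(A_0)\cup L(A_1)$.

*Proof.* Given such a union, put $K_1=lca(S\setminus L(A_0))$ and $K_0=lca(S\setminus L(K_1))$. These atoms together cover $S$, and $K_j\le A_j$ and $K_j\le lca(S)$. Suppose that $\{K_0',K_1'\}$ fits in $L(K_0)\cup L(K_1)$. Since neither $K_j$ covers $S$, compactness lets us assume $K_j'\le K_j$ for both $j$. Then $K_1'$ covers $S\setminus L(A_0)$ and $K_0'$ covers $S\setminus L(K_1)$. Hence $K_j'\equiv K_j$.

If no union is given, we search for one. Whenever a suitable $\{A_0,A_1\}$ exists, each $A_j$ has a feature $c_j$ held by some but not all examples. We may replace $A_j$ by the least generalization of the examples having $c_j$. So it suffices to try all pairs of features of examples. If no suitable union exists, $\{lca(S)\}$ is a 2-mmg. □

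### 2.2 Logic programs

The language of a program $P$ is its least Herbrand model $M(P)$. Clauses are identified up to renaming of variables.

**Definition 1** A *context-free transformation* is a clause $C$ of the form $p(t_1,\ldots,t_m)$ :- $p(x_1,\ldots,x_m)$, where the $x_i$ are distinct variables and each $x_i$ occurs exactly once in the head, inside $t_i$. Its *spine* is $\pi=(\pi_1,\ldots,\pi_m)$, where $\pi_i$ is the path to $x_i$ in $t_i$. Its *holes* are the positions $i\pi_i$.

We write $(B,C)$ for the program consisting of $C$ and a unit clause $B$, the *base*. This program is *recursive* if its spine is *nontrivial*, that is, if some $\pi_i$ is nonempty. The class CFT² consists of all recursive programs and all unions.

The conditions on $C$ are conditions (b) and (c) of [AIS92]. If the spine is trivial, $C$ is a tautology and the model is $L(B)$.

### 2.3 Inductive inference from positive data

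An inference machine reads an enumeration of an unknown model and outputs a program after each example. It *identifies* the model if, on every enumeration, its outputs converge to one program with that model. It is *consistent* if each output covers the examples read so far. It is *conservative* if it changes its output only when that output fails to cover them.

Call $P\in$ CFT² *minimal for* $S$ if it covers $S$ and no program in CFT² covering $S$ has a strictly smaller model. The following scheme is Angluin's [Ang79]. Its convergence also follows from [Shi90].

**Lemma 4** Consider a machine that keeps its conjecture while the conjecture covers the sample, and otherwise outputs a program minimal for the sample. It consistently and conservatively identifies every model of CFT².

*Proof.* Only finitely many clauses of our forms can occur in a derivation of a given atom $w$, since their heads generalize atoms built from subterms of $w$.

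Suppose that the conjecture changes infinitely often. The successive conjectures are distinct, because each misses an example that all later ones cover. Infinitely many of them share a clause $D$ used to derive the first example. One of these misses some example $w$, so $D$ alone does not derive $w$. Every later conjecture containing $D$ must use its other clause to derive $w$. This leaves only finitely many programs, a contradiction.

The final conjecture covers the target model and is minimal for a subset of it. So its model is the target. □

## 3 Least Herbrand models of CFT²

Let $C$ have spine $\pi$. For an atom $A$, renamed apart from $C$, let $C[A]$ be the head of $C$ with each $x_i$ replaced by $A/i$. For a position $\alpha=i\gamma$, put $\pi\alpha=i\pi_i\gamma$, so that $C[A]/\pi\alpha=A/\alpha$. If an atom $K$ has all the positions $i\pi_i$, let $K/\pi$ be the atom formed by the subterms at these positions. Since each $x_i$ occurs once in the head,

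$$K\le C[A]\iff K\text{ is an instance of the head of }C\text{ and }K/\pi\le A. \tag{1}$$

In particular, $C[A]\le C[A']$ iff $A\le A'$. For clauses with the same spine, write $C\le C'$ if the head of $C$ is an instance of the head of $C'$. Then $C[A]\le C'[A]$. The clause $C$ is determined by $\pi$ and any one atom $C[A]$.

As in [AIS92], we describe the model of a recursive program $P=(B,C)$ by a sequence of atoms. Its *layers* are $B_0=B$ and $B_{n+1}=C[B_n]$, and

$$M(P)=\bigcup_{n\ge0}L(B_n).$$

The sizes of the layers increase strictly. If $B_n\le B$ for some $n\geq1$, the first $n$ layers already give the whole model. By (1), membership of $w$ in $M(P)$ is decidable in polynomial time by inspecting $w,\ w/\pi,\ w/\pi^2,\ldots$

**Lemma 5** Let $\pi$ be a nontrivial spine, and suppose that $B$ does not cover $S$. We can decide in polynomial time whether $(B,C)$ covers $S$ for some $C$ with spine $\pi$. If so, there is a least such clause $C(B,\pi)$, computable in polynomial time.

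*Proof.* For each $w\in S$, find the least $d(w)$ with $w/\pi^{d(w)}\le B$. If there is none, no clause works.

Otherwise take all atoms $w/\pi^l$ with $l<d(w)$. In each, replace the subterm at $i\pi_i$ by a new constant $o_i$, for every $i$. Take the least generalization and rename $o_i$ to $x_i$. This is the head of a clause with spine $\pi$ that, together with $B$, covers $S$. By (1), the head of any other such clause generalizes all the modified atoms, and hence their least generalization. □

**Lemma 6** Let $P=(B,C)$ cover $S$. Let $T$ be $lca(S)$ or an atom whose arguments are distinct variables. Then $M(P)\subseteq L(T)$ iff $B\le T$ and $C[T]\le T$.

*Proof.* The if part follows by induction on the layers. For the converse, only $T=lca(S)$ needs proof. Clearly $B\le T$. For $w\in S$ we have $L(C[w])\subseteq M(P)$, so $C[w]\le T$. The least generalization of the atoms $C[w]$ is $C[T]$. □

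Let $\pi_i$ be nonempty. The *end* of $P$ in argument $i$ is the shortest prefix $\eta$ of the infinite word $i\pi_i\pi_i\cdots$ that is not a position of $B$. Each application of $C$ adds one copy of $\pi_i$, so $\pi^n\eta\in pos(B_l)$ iff $l>n$. Let $G_n$ be the most general atom having the position $\pi^n\eta$. Then

$$M(P)\subseteq L(B_0)\cup\cdots\cup L(B_n)\cup L(G_n). \tag{2}$$

**Lemma 7** Let a recursive program $P=(B,C)$ fit in $L(lca(S))$, and suppose that $B$ does not cover $S$. Then no single atom fits in $M(P)$. If a union fits in $M(P)$, then $L(lca(S\setminus L(B)))\subseteq M(P)$.

*Proof.* Let $\eta$ be an end of $P$. Since $B\le lca(S)$, the atom $lca(S)$ lacks the position $\eta$, and so does some $w\in S$. Suppose that $\{K_0,K_1\}$ fits in $M(P)$, with $w\le K_0$. Then $K_0\not\le G_0$, so $K_0\le B$ by (2) and compactness. Thus $K_0$ does not cover $S$, and $K_1$ covers $S\setminus L(B)$. □

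Compactness is not available for the union of all layers. The next proposition takes its place.

**Proposition 8** Let $P=(B,C)$ be recursive, with spine $\pi$. Suppose that $L(K)\subseteq M(P)$ and $K\not\le B$. Then:

(a) $\pi^n pos(B)\subseteq pos(K)$ for some $n\ge0$.

(b) Either $K\equiv B_1$ or $rank(K)>rank(B_1)$. In particular, $|K|>|B|$.

*Proof.* (a) Replacing every variable of $K$ by $a$ preserves the set of positions and gives an instance of some layer.

(b) Let $s$ be a functor of positive arity. There are at least two other functors. By Lemma 1, $K$ therefore has a ground instance $w\notin L(B)$ obtained by substituting terms that do not contain $s$. We have $w\le B_n$ for some $n\ge1$, and so

$$pos_s(B_n)\subseteq pos_s(w)=pos_s(K).$$

Hence $s$ occurs at least as often in $K$ as in $B_1$. As this holds for every such $s$, we get $|K|\ge|B_1|$. If the inequality is strict, we are done.

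Assume $|K|=|B_1|$. Then each functor of positive arity occurs equally often in $K$ and $B_1$. Let $\eta$ be an end of $P$, and take for $s$ the functor in its last letter. This functor occurs in $C$, so in the inclusion above $n=1$ and $pos_s(K)=pos_s(B_1)$. Since $B_1$ lacks the position $\pi\eta$, so does $K$. That is, $K\not\le G_1$.

If $K\le B_1$, we are done. Otherwise, by (2), the exceptional case of Lemma 2 holds for $(A_0,A_1,A_2)=(B,B_1,G_1)$. In its notation, $K_1\le B_1$ and $K_2\le G_1$. The position $\pi\eta$ belongs to $K_2$ but not to $K$, so it holds one of the new variables. Hence $K_2$ lacks the longer position $\pi^2\eta$. Also, $L(K_2)$ is disjoint from $L(B)$ and $L(B_1)$. By (2) with $n=2$ and compactness, $K_2\le B_2$. Consequently,

$$pos_s(B_j)\subseteq pos_s(K)\qquad\text{for } j=1,2\text{ and every functor } s\ne s_j .$$

So every functor, including every constant, occurs at least as often in $K$ as in $B_1$.

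Suppose that $s_0$ occurs equally often in both. Then $pos_{s_0}(K)=pos_{s_0}(B_1)=pos_{s_0}(B_2)$. For every $\alpha$ it follows that

$$\alpha\in pos_{s_0}(B)\iff\pi\alpha\in pos_{s_0}(B_1)\iff\pi\alpha\in pos_{s_0}(B_2)\iff\alpha\in pos_{s_0}(B_1).$$

Thus $pos_{s_0}(K)=pos_{s_0}(B)$, contrary to Lemma 2. So $K$ has more functor occurrences than $B_1$, and its rank is greater. □

Next we ask how far two layers determine a program. In the following two lemmas, $P=(B,C)$ and $P'=(B,C')$ are recursive programs with spines $\pi,\pi'$ and layers $B_n,B_n'$, and we assume $B_1\equiv B_1'$. Put $D=\{i\mid\pi_i\ne\pi_i'\}$.

If $D$ is empty, then $P=P'$. For $i\in D$, the subterms of $B_1$ at $i\pi_i$ and $i\pi_i'$ are both variants of $B/i$. They have equal size, so neither of these positions is a prefix of the other.

**Lemma 9** If $P'\ne P$ and $M(P')\subseteq M(P)$, then $B_2'\le B$.

*Proof.* Take $i\in D$, and let $\eta$ be the end of $P$ in argument $i$. The atoms $B_2'$ and $B_1'$ differ only below the holes of $C'$. So $B_2'/i\pi_i$ is a variant of $B/i$. Hence $B_2'$ lacks the position $\pi\eta$ but has its parent, which is below $i\pi_i$.

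Suppose that $B_2'\not\le B$, and apply Lemma 2 to

$$L(B_2')\subseteq L(B)\cup L(B_1')\cup L(G_1).$$

Either $B_2'\le B_1'$, or the exceptional case gives $B_2'\{X:=s_1(\vec Y)\}\le B_1'$. In the exceptional case, substituting $s_2(\vec Y)$ for $X$ creates the position $\pi\eta$, so $X$ stands at its parent. Then $X$ is a variable of the outer copy of $C'$, and it does not occur in $B_2'/\pi'\equiv B_1'$.

In both cases (1) yields $B_1'\le B$. This implies $B_2'\le B_1'\le B$, a contradiction. □

**Lemma 10** If $B_2\le B$ and $B_2'\le B$, then $B_1$ has every basic feature of $B$ that involves an argument in $D$.

*Proof.* Put $K=B_1$. We obtain $B_2$ from $K$ by replacing the subterms at the holes of $C$ with the arguments of a fresh variant of $K$. We obtain $B_2'$ in the same way at the holes of $C'$. In an argument from $D$, no position is below both holes.

Consider a label feature of $B$ in such an argument. Both $B_2$ and $B_2'$ have it, and one of them agrees with $K$ at its position. So $K$ has it. Applying $C$ and $C'$, we also see that, in the arguments from $D$, both $B_2$ and $B_2'$ have all label features of $K$.

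Now let $B$ have the same variable at $\alpha$, in argument $i\in D$, and at $\beta$, in argument $j$. Then $K$ has the same variable at $\pi\alpha$ and $\pi\beta$. If $j\notin D$, then $\pi\beta$ is below a hole of $C'$ and $\pi\alpha$ is not. This is impossible in $K\equiv C'[B]$. So $j\in D$, and $\alpha,\beta\in pos(K)$ by the preceding paragraph.

Suppose that $K/\alpha\ne K/\beta$, and choose $u$ such that $K$ has different symbols at $\alpha u$ and $\beta u$. These two positions hold equal symbols in $B_2$, and also in $B_2'$. So one of them, say $\alpha u$, is below a hole of $C$, and the other is below a hole of $C'$.

In $B_2$, the symbol at $\beta u$ is the one in $K$, while the equal symbol at $\alpha u$ comes from the fresh variant. Hence $K$ has a functor at $\beta u$. The same argument with $B_2'$ shows that $K$ has a functor at $\alpha u$. Both label features persist in $B_2$, so the two functors are equal. This is a contradiction. □

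## 4 Inferring Bases

Fix a sample $S$ of total size $N$, and put $q=lca(S)$. Note that $m\le N$.

For a nonempty $J\subseteq\{1,\ldots,m\}$, the *projection* $|J$ deletes all arguments outside $J$. It applies to atoms, sets of atoms and programs. The projection of a context-free transformation is again one, possibly with a trivial spine. Projection commutes with $lca$ and with the formation of layers, so

$$M(P|J)=M(P)|J .$$

For an atom or program on $J$, the words "covers" and "fits", and the clause $C(B,\pi)$, refer to the sample $S|J$.

**Definition 2** Let $Q$ be a recursive program on $I$, with layers $Q_0,Q_1,\ldots$ It is *isolated* if it covers the sample and no other recursive program fits in $M(Q)$. For an isolated $Q$, the pair $(I,Q)$ is

- a *deep stage* if no union fits in $M(Q)$;
- a *shallow stage* if $Q_2\le Q_0$, $M(Q)\subseteq L(q|I)$, and $Q_0$ does not cover the sample.

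There is also the *initial stage*, with $I=\emptyset$. In it, all conditions that mention $Q$ are omitted.

No single atom fits in $M(Q)$, by definition in a deep stage and by Lemma 7 in a shallow one. So a program $(B,C)$ that fits in $M(Q)$ is recursive, and equals $Q$. Hence, for every recursive program $P$ on $J\supseteq I$ that covers the sample,

$$M(P)|I\subseteq M(Q)\ \Longrightarrow\ P|I=Q. \tag{3}$$

We associate two atoms $T$ and $B^*$ with a stage. In a deep stage, $T=p(X_1,\ldots,X_m)$ with distinct variables. Otherwise $T=q$. In the initial stage, $B^*=T$. Otherwise, rename $Q_0$ apart from $T$, let $\sigma$ be the substitution on the variables of $T|I$ with $(T|I)\sigma=Q_0$, and put $B^*=T\sigma$. Then, for every atom $A$ on $J\supseteq I$,

$$A\le B^*|J\iff A\le T|J\ \text{ and }\ A|I\le Q_0. \tag{4}$$

**Definition 3** A recursive program $P$ on $J\supseteq I$ is *admissible* if it fits in $L(T|J)$, its base does not cover the sample, and $P|I=Q$. An *admissible base* is the base of an admissible program.

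An admissible base is an instance of $B^*|J$. Its size is at most $N$, and its functors occur in $S$.

The next lemma explains why two new arguments at a time are enough.

**Lemma 11** Suppose that the stage is not deep. Let $P=(B,C)$ be a recursive program on $J\supseteq I$ that fits in $L(q|J)$, with $P|I=Q$ and $B<B^*|J$. Then $B$ has a basic feature $c$ with the following properties. The atom $q$ lacks $c$. The set $Z$ of arguments outside $I$ involved in $c$ has one or two elements. The atom $B|(I\cup Z)$ is an admissible base and a proper instance of $B^*|(I\cup Z)$.

*Proof.* Choose a basic feature $c$ of $B$ that $B^*$ lacks. Since $B^*\le q$, the atom $q$ lacks it too. Since $B|I\equiv B^*|I$, the set $Z$ is nonempty. The program $P|(I\cup Z)$ fits in $L(q|(I\cup Z))$. Its base has $c$, so the base does not cover the sample and is not a variant of $B^*|(I\cup Z)$. Therefore this program is recursive and admissible. □

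For the rest of this section, let $J\supset I$ with $1\le\sharp(J\setminus I)\le2$. Let $\Pi$ be the set of nontrivial spines $\pi$ on $J$ that agree with the spine of $Q$ on $I$, and for which each $i\pi_i$ with $i\in J\setminus I$ is a position of some example. Then $\sharp\Pi\le N^2$. The spine of every admissible program lies in $\Pi$, because some example needs its recursive clause.

**Lemma 12** For programs and atoms on $J$, the following hold.

(a) If $P$ is admissible, so is every recursive program that fits in $M(P)$.

(b) Let $(B',C')$ be admissible, with spine $\pi$. Suppose that $B'\le B\le B^*|J$ and that $B$ does not cover the sample. Then $(B,C(B,\pi))$ is admissible and $C(B,\pi)\le C'$. If $B<B^*|J$, then $B$ automatically fails to cover the sample.

(c) We can decide in polynomial time whether a given atom is an admissible base.

*Proof.* (a) If $I\ne\emptyset$, the program projects to $Q$ by (3), and $Q_0$ does not cover the sample. If $I=\emptyset$, its base does not cover the sample by Lemma 7.

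(b) The program $(B,C')$ covers the sample. By Lemma 5, $C=C(B,\pi)$ exists and $C\le C'$. By Lemma 6, $C[T|J]\le C'[T|J]\le T|J$, and so $(B,C)$ fits in $L(T|J)$. Moreover, $B|I\le Q_0$ and $C|I\le C'|I$. Hence the model of $(B,C)|I$ is contained in $M(Q)$, and (3) applies. For the last assertion, use $B<q|J$ if $I=\emptyset$, and $B|I\le Q_0$ otherwise.

(c) Reject $B$ if it covers the sample. Otherwise, by (b), it suffices to test $(B,C(B,\pi))$ for each $\pi\in\Pi$. Lemmas 5 and 6 do this in polynomial time. □

Write $B\prec K$ if $|K|>|B|$ and $\pi^n pos(B)\subseteq pos(K)$ for some $\pi\in\Pi$ and $n\ge0$. This relation is decidable in polynomial time. By Proposition 8, an admissible program $P$ with base $B$ satisfies

$$L(K)\subseteq M(P)\ \Longrightarrow\ K\le B\ \text{ or }\ B\prec K. \tag{5}$$

Call an admissible base $B$ *saturated* if no admissible base $B'$ satisfies $B'<B$ or $B\prec B'$.

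**Lemma 13** From an admissible base we can compute, in polynomial time, a saturated base of at least the same rank.

*Proof.* Admissible bases have at most $(N+1)^3$ different ranks. It therefore suffices to give, for an unsaturated base $B$, a polynomial list of atoms that includes an admissible base of greater rank. We test the list by Lemma 12(c), and repeat until the rank no longer increases.

If an admissible base $B'<B$ exists, then $B'\le B\theta<B$ for an elementary $\theta$. The atom $B\theta$ is an admissible base by Lemma 12(b). We list all such atoms over the functors of $S$.

If an admissible base $B'$ satisfies $B\prec B'$, then $pos(B')$ contains a set $R$ of one of two forms:

- $R=\pi^n pos(B)$, with $\pi\in\Pi$ and $1\le n\le N$;
- $R=pos(B)\cup\{\alpha\}$, where $\alpha\notin pos(B)$ extends a position of $B$ by one letter whose functor occurs in $S$.

There are polynomially many such sets. Any atom having all the positions in $R$ is larger than $B$.

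For each $R$, start from $B^*|J$ and repeat the following step while some position in $R$ is missing. Find the node at which the path of that position leaves the current atom. If the node holds a variable, substitute $s(\vec Y)$ for that variable, where $s$ is the functor required by the path. Give up if the node holds a functor or if the size exceeds $N$.

Each step increases the size, so there are at most $N$ steps. If $R\subseteq pos(B')$, every atom in this process generalizes $B'$. The process then ends with an atom $B^R$ such that $B'\le B^R\le B^*|J$ and $|B^R|>|B|$. In particular $B^R<B^*|J$, so $B^R$ is an admissible base by Lemma 12(b). We add the atoms $B^R$ to the list. □

## 5 Finding A Minimal Hypothesis

We first show why we do not start from an arbitrary 2-mmg.

**Proposition 14** Let $\Sigma=\{a,b,f\}$, where $a,b$ are constants and $f$ has arity 7, and let $m$ be part of the input. Given three examples and a 2-mmg of them, it is coNP-hard to decide whether the 2-mmg is minimal for them in CFT². It is NP-hard to decide whether adding a body turns it into a recursive program that covers them.

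*Proof.* We reduce from the following NP-complete problem [Sch78]. Given $m$ triples of Boolean variables, is there an assignment that makes exactly one variable true in each triple?

Choose pairwise distinct ground terms of polynomial size over $\{b,f\}$: a term $c_x$ for each variable $x$, and a term $d_i$ for each triple. If the $i$-th triple is $(x,y,z)$, the $i$-th arguments of the examples are

$$w_0/i=a,\qquad w_1/i=f(a,a,a,c_x,c_y,c_z,d_i),\qquad w_2/i=f(u_{i1},u_{i2},u_{i3},a,a,a,a).$$

Here $u_{ij}$ is $f(a,a,a,a,a,a,d_i)$ with child $3+j$ changed to $b$. The atom $h=lca\{w_1,w_2\}$ has the arguments

$$h/i=f(Y_{i1},Y_{i2},Y_{i3},Z_x,Z_y,Z_z,V_i).$$

By the proof of Lemma 3, $\{w_0,h\}$ is a 2-mmg. Let $U$ be its language.

Suppose that an assignment makes exactly the $j_i$-th variable of triple $i$ true, for each $i$. The program with base $w_0$ and clause $h$ :- $p(Y_{1j_1},\ldots,Y_{mj_m})$ fits in $U$. It misses the instance of $h$ in which all variables are $b$. So the 2-mmg is not minimal.

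Conversely, if the 2-mmg is not minimal or a body can be added, then some recursive program $P$ fits in $U$. Let $\pi$ be its spine. Only the base is small enough to cover $w_0$, so by compactness the base is $w_0$. Hence $w_1/\pi^n=w_0$ for some $n\ge1$. This forces $n=1$, and each $\pi_i$ selects a child $j_i\in\{1,2,3\}$. Now $w_2/\pi$ lies in $M(P)\setminus\{w_0\}$, so it is an instance of $h$. Make $x$ true iff $Z_x$ is matched with $b$. Then exactly one variable of each triple is true. □

We return to the setting of Section 4 and show how to pass from one stage to the next.

**Theorem 15** *Let a stage on $I$ be given, together with a set $J\supset I$ such that $1\le\sharp(J\setminus I)\le2$, and an admissible base $A$ on $J$. If the stage is not deep, assume also that $A<B^*|J$, and that no set $J'$ strictly between $I$ and $J$ has an admissible base $A'<B^*|J'$. Then we can compute in polynomial time either a stage on $J$ or a program minimal for $S$.*

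*Proof.* Apply Lemma 13 to $A$ to obtain a saturated base $B$. Among the admissible programs $(B,C(B,\pi))$ with $\pi\in\Pi$, choose one, $P$, whose layer $B_1$ has the greatest rank. Then every admissible program $P'$ with base $B$ satisfies

$$B_1'\not\le B\qquad\text{and}\qquad rank(B_1')\le rank(B_1). \tag{6}$$

The first assertion holds because $B$ does not cover the sample. The second follows from Lemma 12(b).

Put $K=lca((S|J)\setminus L(B))$, and test the following condition.

> (U) The stage is not deep, $B\prec K$, and $rank(K)\ge rank(B_1)$. If the stage is shallow, then also $K|I\le Q_1$.

*Case 1: (U) fails.* We show that $(J,P)$ is a deep stage.

Suppose that a union fits in $M(P)$. The given stage is not deep, since otherwise the projection of this union would fit in $M(Q)$. So Lemma 7 gives $L(K)\subseteq M(P)$. As $K\not\le B$, Proposition 8 gives $B\prec K$ and $rank(K)\ge rank(B_1)$.

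If the stage is shallow, we also have $L(K|I)\subseteq L(Q_0)\cup L(Q_1)$. Here $K|I\not\le Q_0$, because $B|I\equiv Q_0$ and $Q_0$ does not cover the sample. So $K|I\le Q_1$. Thus (U) holds, a contradiction. Hence no union fits in $M(P)$.

Now let a recursive program $P'$ with base $B'$ fit in $M(P)$. It is admissible by Lemma 12(a). By (5) and saturation, $B'\equiv B$. By (6) and Proposition 8(b), $B_1'\equiv B_1$. If $P'\ne P$, Lemma 9 shows that the union $\{B,B_1'\}$ has the language $M(P')$, and so fits in $M(P)$. Hence $P'=P$, and $P$ is isolated.

*Case 2: (U) holds.* Put $U=L(B)\cup L(K)$. Then $S|J\subseteq U\subseteq L(q|J)$, and $U|I\subseteq M(Q)$ if the stage is shallow. The atom $B$ does not cover the sample. Neither does $K$, since it is larger than $B$ and hence larger than $q|J$. By compactness, no single atom fits in $U$.

**Claim 1.** A recursive program fits in $U$ iff it has the form $(B,C')$ with $C'[B]\equiv K$ and $C'[K]\le B$. Every such program is admissible and has the model $U$.

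*Proof.* A program of this form clearly has the model $U$. Conversely, let $P'=(B',C')$ be recursive and fit in $U$. Its base does not cover the sample, so $P'$ is admissible by (3).

By compactness, each layer of $P'$ is an instance of $B$ or of $K$. Since $B'\le K$ would imply $B\prec B'$, saturation gives $B'\equiv B$. By (6) and (U), we have $B_1'\le K$ and $rank(B_1')\le rank(K)$, so $B_1'\equiv K$. Finally, $B_2'$ is larger than $K$, so $B_2'\le B$. This proves the claim.

**Claim 2.** At most one recursive program fits in $U$.

*Proof.* Since $rank(B)\ge rank(A)>rank(B^*|J)$, we have $B<B^*|J$. Apply Lemma 11 to $P$ to obtain a basic feature $c$ of $B$. By the assumption on intermediate sets, $c$ involves every argument in $J\setminus I$. The atom $K$ lacks $c$, since otherwise every example would have it, and so would $q$.

Take two recursive programs that fit in $U$. Their spines agree on $I$ because both are admissible. They agree on $J\setminus I$ by Claim 1 and Lemma 10. So the programs are equal, which proves the claim.

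A clause $C'$ as in Claim 1 is determined by $K$ and its spine, which lies in $\Pi$. So we can search for it in polynomial time. If it exists, the two claims show that $(B,C')$ gives a shallow stage on $J$.

If it does not exist, extend $B$ and $K$ to all $m$ arguments by new distinct variables. Apply Lemma 3 to these two atoms to obtain a 2-mmg of $S$. A recursive program fitting in its language would project to a program on $J$ that fits in $U$. That projection would be recursive or have the language of a single atom, and both are impossible. So this 2-mmg is minimal for $S$. □

Figure 2 gives the whole algorithm. In the initial stage, $E$ denotes $L(q)$. In a shallow stage it denotes $\{w\in L(q)\mid w|I\in M(Q)\}$.

```
procedure MINL(S);
begin
    start in the initial stage;
    repeat
        if the stage (I,Q) is deep then
        begin
            if I = {1,...,m} then return Q;
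            let J be I with one more argument;
            let A be B*|J;
        end
        else
        begin
            find a smallest J, with one or two more arguments
                than I, that has an admissible base A < B*|J;
            if there is none then
                return a 2-mmg of S that fits in E;
        end;
        apply Theorem 15 to J and A;
        if it yields a minimal program then return that program
        else move to the new stage;
    forever;
end.
```

Figure 2: Algorithm for finding a minimal program in CFT²

**Theorem 16** *Let $\sharp\Sigma>2$. For every sample $S$, MINL returns a program in CFT² that is minimal for $S$. Its running time is bounded by a polynomial in the total size of $S$, independent of $m$ and $\Sigma$.*

*Proof.* We first check that each step can be carried out in polynomial time.

In a deep stage, $B^*|J$ is an admissible base. Indeed, we can extend the recursive clause of $Q$ by an argument that is passed on unchanged.

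In the other stages, Lemma 12(b) shows that an admissible base $A<B^*|J$ exists iff one is obtained from $B^*|J$ by an elementary substitution. We test these atoms by Lemma 12(c), for $O(m^2)$ sets $J$. A smallest successful $J$ satisfies the assumptions of Theorem 15.

A 2-mmg fitting in $E$ is given by Lemma 3. In a shallow stage, we apply that lemma to $Q_0$ and $Q_1$, extended by new distinct variables. Neither atom covers $S$, since no single atom fits in $M(Q)$.

Each iteration that does not return enlarges $I$, so there are at most $m+1$ iterations. The base and the recursive head of the program in any stage have size at most $N$. All searches use only functors occurring in $S$. This proves the time bound.

It remains to check the first two return statements. If the stage is deep and $I=\{1,\ldots,m\}$, then $Q$ is the only program in CFT² that fits in $M(Q)$. So $Q$ is minimal.

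Suppose that the stage is not deep and no $J$ is found. Let $P=(B,C)$ be a recursive program on all $m$ arguments that fits in $E$. By (3) and (4), $P|I=Q$ and $B\le B^*$. If $B<B^*$, Lemma 11 would supply a set $J$. So $B\equiv B^*$.

In the initial stage this gives $M(P)=L(q)$. In a shallow stage we have $B_2\le q$ and $B_2|I\equiv Q_2\le Q_0$. Then $B_2\le B^*\equiv B$ by (4), and $M(P)=L(B)\cup L(B_1)$.

Thus every program in CFT² that fits in $E$ has the language of a union. A 2-mmg that fits in $E$ is therefore minimal for $S$. □

Membership in the model of the current conjecture is decidable in polynomial time. Using MINL in the machine of Lemma 4, we obtain the main result.

**Theorem 17** *Let $\sharp\Sigma>2$. The least Herbrand models of CFT², over all arities, are consistently and conservatively identifiable in the limit from positive data, with conjectures in CFT². The update time is bounded by a polynomial in the total size of the examples received, independent of the arity and of $\Sigma$.*

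## 6 Conclusion

For alphabets with more than two functors, consistent and conservative inference with polynomial update time extends from the class of [AIS92] to all of CFT². The base may be any atom, the model may have several 2-mmgs, and the arity does not enter the exponent of the running time.

The algorithm finds one minimal model, although recognizing minimal models is coNP-hard. It can do so because it maintains a program on some of the arguments whose model admits no other recursive program covering the sample. Only the spine of the next one or two arguments is then left to be searched.

The result bounds the time for each update. We do not claim a polynomial bound on the number of updates, as Pitt's criterion [Pit89] would require. The proof uses $\sharp\Sigma>2$ for compactness and in Proposition 8. It uses the single occurrence of each body variable for (1) and for projection. We leave open the corresponding questions for two-functor alphabets, for more than two clauses, and for clauses with several body atoms.

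## References

[AIS92] H. Arimura, H. Ishizaka, and T. Shinohara. Polynomial time inference of a subclass of context-free transformations. In *Proc. 5th ACM Workshop on Computational Learning Theory*, pp. 136–143, 1992.

[Ang79] D. Angluin. Finding patterns common to a set of strings. In *Proc. 11th ACM Symposium on Theory of Computing*, pp. 130–141, 1979.

[ASO91] H. Arimura, T. Shinohara, and S. Otsuki. Polynomial time inference of unions of tree pattern languages. In *Proc. 2nd Workshop on Algorithmic Learning Theory*, pp. 105–114, 1991.

[ASO93] H. Arimura, T. Shinohara, and S. Otsuki. A polynomial time algorithm for finding finite unions of tree pattern languages. In *Nonmonotonic and Inductive Logic*, Lecture Notes in Computer Science 659. Springer, 1993.

[CK09] J. Case and T. Kötzing. Difficulties in forcing fairness of polynomial time inductive inference. In *Proc. 20th International Conference on Algorithmic Learning Theory*, 2009.

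[Coh95] W. W. Cohen. Pac-learning recursive logic programs: efficient algorithms. *Journal of Artificial Intelligence Research*, Vol. 2, pp. 501–539, 1995.

[IAS92] H. Ishizaka, H. Arimura, and T. Shinohara. Efficient inductive inference of primitive Prologs from positive data. In *Proc. 3rd Workshop on Algorithmic Learning Theory*, 1992.

[Pit89] L. Pitt. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, Lecture Notes in Computer Science 397. Springer, 1989.

[Plo70] G. Plotkin. A note on inductive generalization. In *Machine Intelligence*, Vol. 5, pp. 153–163. Edinburgh University Press, 1970.

[Rey70] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. In *Machine Intelligence*, Vol. 5, pp. 135–151. Edinburgh University Press, 1970.

[Sch78] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. 10th ACM Symposium on Theory of Computing*, pp. 216–226, 1978.

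[Shi90] T. Shinohara. Inductive inference of monotonic formal systems from positive data. In *Proc. 1st International Workshop on Algorithmic Learning Theory*, pp. 339–351, 1990.
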